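\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{{\bm\theta}}
\newcommand{\htv}{\hat{\bm\theta}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\Jm}{\mathbf{J}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BC}{B^{\mathrm{mmCCRB}}}

\begin{document}
\title{Optimal and Bias-Free Lower Bounds for\\ Non-Bayesian Missing-Mass Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the probabilities of the symbols that are absent from $N$ samples over an alphabet of size $M$. The missing-mass constrained Cram\'er-Rao bound (mmCCRB) of Cohen, Routtenberg, and Tong bounds the missing-mass mean-squared error (mmMSE) of an estimator in terms of its bias. We first replace it by the largest bound that can be formed from any given number of bias derivatives. The new bound dominates the mmCCRB and can exceed it by a factor of order $M$. For independent samples it has a closed form and is exact at order $N$. We then remove the bias from the problem. We show that an oracle risk that depends only on the distribution bounds the mmMSE of every estimator at most labelings of the alphabet, up to a small remainder, and that a clipped Good-Turing estimator attains it at all distributions simultaneously, up to the same remainder. The smallest possible uniform gap is of order $(\ell+\ell^2)/N^2$ for all $M,N\ge2$, where $\ell=\min\{\log M,N/(M-1)\}$, and equals $(1+o(1))\ell^2/N^2$ as $\ell\to\infty$. The unclipped estimator misses this constant. Finally, we determine the minimax mmMSE within a factor $1+O(1/N)$, uniformly in $M$. It changes form at $N=2(M-1)$.
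\end{abstract}

\section{Introduction}
A finite sample usually misses some symbols of its alphabet. How accurately can their probabilities be estimated? The question goes back to Good and Turing \cite{Good} and arises in ecology, language modeling, and sensor networks. Cohen, Routtenberg, and Tong \cite{CRT} cast it as a constrained non-Bayesian estimation problem. Their risk, the missing-mass mean-squared error (mmMSE), is the expected sum of the squared errors over the unseen symbols. Their main theorem is a lower bound on this risk, the missing-mass constrained Cram\'er-Rao bound (mmCCRB).

Two issues limit the mmCCRB as a benchmark. First, it may lie far below the risk of an estimator, and one cannot then tell whether the estimator or the bound is at fault. Second, it takes the bias of the estimator as an input. For independent samples the bias cannot be set to zero, so estimators with different biases are measured against different bounds. A benchmark should preferably be common to all estimators, and some estimator should come close to it.

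\subsection{Summary of results}
Theorem~\ref{thm:bias} gives a sequence of bounds $B_1\le B_2\le\cdots$, where $B_k$ is the best possible bound given the bias and its first $k$ derivatives. The bound $B_1$ uses the same information as the mmCCRB and is never smaller. For independent and identically distributed (i.i.d.) samples, the bounds require no matrix inversion, and $B_N$ is the exact minimum mmMSE for the given bias function.

Theorem~\ref{thm:free}, our main result, needs no knowledge of the bias. It shows that a single function $B^\star$ of the distribution is the efficiency benchmark of the i.i.d. problem. No estimator can fall appreciably below $B^\star$ except at a small fraction of the labelings, and one explicit estimator is close to $B^\star$ everywhere. We find the order of the best uniform gap for all $M$ and $N$, and its exact constant when $M$ and $N/M$ are large.

Theorem~\ref{thm:minimax} gives the minimax mmMSE with relative error $O(1/N)$ for every alphabet size. It is about $0.3102(M-1)/N^2$ when $N\ge2(M-1)$, and about $1/(eN)$ when $M\gg N$.

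\subsection{Related works}
To our knowledge, the mmCCRB has not been improved since \cite{CRT}. The closest bound is the post-selection Cram\'er-Rao bound of Routtenberg and Tong \cite{RT}, which uses a separate conditional Fisher information matrix (FIM) for each selection event. Our $B_1$ follows this idea, although their requirement of nonsingular matrices fails here. Higher-order bounds and their attainment by projection are classical \cite{Bhat,Bar}, as is their convergence in exponential families \cite{GS}. A constrained Barankin-type bound appears in \cite{NRT}. Theorem~\ref{thm:bias} applies these classical tools to the mmMSE.

The function $B^\star$ is the risk of the natural oracle of Orlitsky and Suresh \cite{OS}. They, and later Han \emph{et al.} \cite{Han}, compared estimators with oracles under the Kullback-Leibler loss, up to logarithmic factors. For the squared loss on one count class, the split into an oracle error and an estimation error is known; see Balasundaram and Thangaraj \cite{BT} and the references there. Random relabeling is a standard device of compound decision theory \cite{GR}. Our estimator is a truncation of Robbins' empirical Bayes rule \cite{Rob} at count zero; regret rates for that rule in Poisson mixtures are given in \cite{PW}. The new parts of Theorem~\ref{thm:free} are the shortfall bound for arbitrary estimators and the determination of the gap, including its constant.

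The mean-squared error of the scalar total missing mass is a different risk. It was bounded in \cite{RTS,ABKS}, and Yi and You \cite{YY} recently showed that its minimax value is $(0.608\ldots+o(1))/N$. Our lower bounds on the gap borrow the Dirichlet prior from \cite{RTS} and the uniform distributions of unknown support from \cite{ABKS}. The least favorable distributions in Theorem~\ref{thm:minimax} resemble those that maximize the expected missing mass \cite{BK}.

\subsection{Organization and notation}
Section~\ref{sec:model} describes the model and the mmCCRB. Sections~\ref{sec:bias} and~\ref{sec:free} present the bounds with and without a prescribed bias. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

Boldface marks vectors and matrices, $\ev_m$ is the $m$th unit vector, and $\dagger$ denotes the pseudo-inverse. We write $y_+=\max\{y,0\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

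\section{Non-Bayesian Estimation under the mmMSE Risk}\label{sec:model}
\subsection{Model and risk}
Let $M,N\ge2$. The unknown probability mass function (pmf) $\tv$ belongs to the simplex $\Omega\subset\mathbb R^M$, and the observation $\xv\in\{1,\dots,M\}^N$ has pmf $p(\xv;\tv)$. In the \emph{i.i.d. model}, $p(\xv;\tv)=\prod_m\theta_m^{N_m}$, where $N_m$ is the number of occurrences of symbol $m$. Define
\[
G=\{m:N_m=0\},\qquad K=|G|,\qquad F=|\{m:N_m=1\}|,\qquad p_0=\sum_{m\in G}\theta_m .
\]
Let $\A_m=\{\xv:m\in G\}$ and $P_m=\Pr(\A_m;\tv)$. A ratio with denominator $K$ is taken to be zero when $K=0$.

An estimator $\htv$ is a function of $\xv$ with values in $\mathbb R^M$, and $\hat p_0=\sum_{m\in G}\hat\theta_m$. We call it \emph{proper} if its values lie in $\Omega$, and \emph{natural} if it gives the same value to all unseen symbols. Its mmMSE and missing-mass bias \cite{CRT} are
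\[
R(\htv,\tv)=\E_\tv\sum_{m\in G}(\hat\theta_m-\theta_m)^2,\qquad
b_m(\tv)=P_m\,(g_m(\tv)-\theta_m),
\]
where $g_m(\tv)=\E_\tv[\hat\theta_m|\A_m]$. Thus
\begin{equation}\label{eq:bv}
R(\htv,\tv)=B_0+\sum_mP_m\Var(\hat\theta_m|\A_m),\qquad B_0=\sum_m\frac{b_m^2}{P_m}.
\end{equation}

\subsection{The mmCCRB}
Here and in Section~\ref{sec:bias}, $\tv$ has positive entries, and $p(\xv;\cdot)$ is positive and smooth near $\tv$ for every $\xv$. Let the columns of $\Um\in\mathbb R^{M\times(M-1)}$ be an orthonormal basis of the vectors with zero sum. Define vectors indexed by the multi-indices $\mathbf j$ with $1\le|\mathbf j|\le k$:
\[
[\bm\phi_{m,k}(\xv)]_{\mathbf j}
=\frac{\partial_{\yv}^{\mathbf j}\,p(\xv|\A_m;\tv+\Um\yv)|_{\yv=\mathbf 0}}{p(\xv|\A_m;\tv)},\qquad
[\dv_{m,k}]_{\mathbf j}=\partial_{\yv}^{\mathbf j}\,g_m(\tv+\Um\yv)|_{\yv=\mathbf 0}.
\]
Let $\Jm_{m,k}=\E_\tv[\bm\phi_{m,k}\bm\phi_{m,k}^T|\A_m]$. The vector $\dv_{m,k}$ is determined by $b_m$ and its first $k$ derivatives at $\tv$.

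The constrained missing-mass FIM of \cite{CRT} is $\Hm=\sum_lP_l\Jm_{l,1}$. For nonsingular $\Hm$, \cite[Theorem~1]{CRT} bounds the mmMSE from below by\footnote{In \cite{CRT} the last term is printed as $\mathrm{trace}(\Sm^T\Um\Hm^{-1}\Um^T\Sm)$, where $\Sm$ has rows $P_m\nabla^Tg_m$. Lemma~3 and the covariance argument there yield $\mathrm{trace}(\Sm\Um\Hm^{-1}\Um^T\Sm^T)$, which is the term in \eqref{eq:crb}. The two agree for symmetric $\Sm$. Otherwise the printed form can fail. Take one sample from $\tv=(0.45,0.45,0.1)$, with $\htv=\ev_2$ if $x=2$ and $\htv=\ev_1$ otherwise. The only nonzero row of $\Sm$ is the first, $(0,-2/11,9/11)$. The printed term is $0.142\ldots$, whereas $R-B_0=9/110$.}
\begin{equation}\label{eq:crb}
\BC=B_0+\sum_mP_m^2\,\dv_{m,1}^T\Hm^{-1}\dv_{m,1}.
\end{equation}

\section{Optimal Bounds for a Given Bias}\label{sec:bias}
\subsection{General observation model}
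In \eqref{eq:crb}, each coordinate is credited with the information of all $M$ conditional experiments, although its error is measured in only one of them. Keeping the experiments apart leads to
\[
B_k=B_0+\sum_mP_m\,\dv_{m,k}^T\Jm_{m,k}^\dagger\dv_{m,k},\qquad k\ge1.
\]

\begin{theorem}\label{thm:bias}
For every estimator and every $k\ge1$,
\[
R(\htv,\tv)\ge B_k\ge\cdots\ge B_1\ge\BC ,
\]
where only the last inequality requires $\Hm$ to be nonsingular. An estimator whose $m$th entry on $\A_m$ is
\begin{equation}\label{eq:proj}
g_m(\tv)+\dv_{m,k}^T\Jm_{m,k}^\dagger\bm\phi_{m,k}(\xv)
\end{equation}
has, at $\tv$, the same bias and first $k$ bias derivatives as $\htv$, and its mmMSE there equals $B_k$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:bias}.\end{IEEEproof}

Hence no larger bound that is valid for all estimators can be formed from these derivatives. Like the equality condition in \cite{CRT}, the estimator \eqref{eq:proj} may depend on $\tv$ and need not be proper. For i.i.d. samples both drawbacks disappear at order $N$.

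\subsection{The i.i.d. model}
Given $\A_m$, the samples are i.i.d. with pmf $\qv_m$, where $q_{m,i}=\theta_i/(1-\theta_m)$ for $i\ne m$ and $q_{m,m}=0$. Let $\partial_{m,i}$ denote differentiation along the fixed vector $(1-\theta_m)(\ev_i-\qv_m)$.

\begin{corollary}\label{cor:iid}
In the i.i.d. model the following statements hold.
\begin{enumerate}
\item For $1\le k\le N$,
\begin{equation}\label{eq:closed}
B_k=B_0+\sum_{m=1}^M\frac1{(1-\theta_m)^N}\sum_{j=1}^k\frac1{j!\,(N)_j}
\sum_{i_1,\dots,i_j\ne m}q_{m,i_1}\cdots q_{m,i_j}
\big(\partial_{m,i_1}\cdots\partial_{m,i_j}b_m\big)^2 .
\end{equation}
\item If $M\ge3$, then $\Hm$ is nonsingular, and $B_1>\BC$ unless both equal $B_0$.
\item The average of $\htv$ over all orderings of the sample has the same bias function as $\htv$ and attains $B_N$ at every $\tv$. It is proper if $\htv$ is proper.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:bias}.\end{IEEEproof}

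In particular, any estimator that depends only on the counts attains $B_N$. The gap observed in \cite{CRT} for the Good-Turing estimator therefore cannot be closed by another estimator with the same bias function.

\section{Bias-Free Bounds and Efficient Estimation}\label{sec:free}
From now on we consider the i.i.d. model. The pmf $\qv_m$, and hence $g_m$, is constant along the direction $\ev_m-\tv$, while $\theta_m$ is not. Thus $b_m$ and its gradient never vanish together, and unbiasedness cannot supply a common benchmark. We allow zero entries in $\tv$ below. This changes no supremum, because all the risks are polynomials in $\tv$.

\subsection{Pointwise bound and clipped Good-Turing estimator}
Define
\[
V=\sum_{m\in G}\Big(\theta_m-\frac{p_0}K\Big)^2,\qquad B^\star(\tv)=\E_\tv V .
\]
This function is invariant under relabeling. Let $\E_\pi$ denote the average over all $M!$ relabelings $\pi\tv$ of $\tv$. The next lemma collects elementary facts; its first identity is the known oracle decomposition \cite{BT}.

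\begin{lemma}\label{lem:oracle}
A natural estimator satisfies $R(\htv,\tv)=B^\star(\tv)+\E_\tv[(\hat p_0-p_0)^2/K]$. Every estimator satisfies
\begin{equation}\label{eq:avg}
\E_\pi R(\htv,\pi\tv)\ge B^\star(\tv)+\E_\pi\E_{\pi\tv}\big[(\hat p_0-p_0)^2/K\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:pairs}
B^\star(\tv)\ge\frac{\sum_{m<l}(\theta_m-\theta_l)^2(1-\theta_m-\theta_l)^N}{2+\sum_m(1-\theta_m)^N}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lem}.\end{IEEEproof}

At an interior point $\tv$, $B^\star(\tv)$ is thus the minimum of $B_N$ over the bias functions of all natural estimators. The minimizer uses the unknown $\tv$. It remains to ask whether other estimators can do better than $B^\star$, and whether a single estimator can approach it everywhere. Define
\[
\Gamma(\htv)=\sup_{\tv\in\Omega}\big\{R(\htv,\tv)-B^\star(\tv)\big\},\qquad
\ell=\min\Big\{\log M,\frac N{M-1}\Big\},\qquad
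\delta=\frac{\ell+\ell^2}{N^2}.
\]
The \emph{clipped Good-Turing estimator} is
\[
\hat\theta_m^{\mathrm{cGT}}=\frac1N\min\Big\{\frac FK,\ \log M\Big\},\qquad m\in G,
\]
with the remaining mass divided among the seen symbols in proportion to their counts. It is natural, and it is proper because $\hat p_0\le F/N\le1$.

\begin{theorem}\label{thm:free}
There are absolute constants $c,C>0$ such that the following hold for all $M,N\ge2$.
\begin{enumerate}
\item For every estimator and every $\tv\in\Omega$,
\begin{equation}\label{eq:short}
\E_\pi\big(B^\star(\tv)-R(\htv,\pi\tv)\big)_+\le C\delta .
\end{equation}
\item The best uniform gap satisfies
\[
c\,\delta\le\inf_{\htv}\Gamma(\htv)\le\Gamma(\htv^{\mathrm{cGT}})\le C\delta .
\]
\item If $M\to\infty$ and $N/M\to\infty$, at any relative rate, then both $\inf_{\htv}\Gamma(\htv)$ and $\Gamma(\htv^{\mathrm{cGT}})$ equal $(1+o(1))\,\ell^2/N^2$.
\end{enumerate}
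\end{theorem}
\begin{IEEEproof}The upper bounds are proved in Appendix~\ref{app:up} and the lower bounds in Appendix~\ref{app:low}.\end{IEEEproof}

By \eqref{eq:short} and Markov's inequality, an estimator with any bias can fall more than $\eta$ below $B^\star$ on at most a fraction $C\delta/\eta$ of the labelings. Some exceptions are unavoidable, since a constant estimator has zero risk at one point. The clipped estimator is a function of the profile of the sample on the unseen symbols. Part~2 therefore also addresses the question in \cite{CRT} about profile-based bounds: no bias-free bound that is valid for all such estimators can exceed $B^\star+C\delta$.

\subsection{Minimax bound}
Let $R^\star=\inf_{\htv}\sup_\tv R(\htv,\tv)$ and $\mu=N/(M-1)$. Define
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\max_{\substack{0<w<1,\ t>0\\ wt\le\mu}}f(w,t),\qquad
f(w,t)=\frac{t^2}{e^t/w+1/(1-w)} .
\end{equation}
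For a maximizer $(w,t)$, put $\alpha=twe^{-t}/(1-w+we^{-t})$. Let $\htv^\alpha$ assign $\alpha/N$ to each unseen symbol and divide the rest in proportion to the counts.

\begin{theorem}\label{thm:minimax}
For all $M,N\ge2$, the estimator $\htv^\alpha$ is proper, and
\[
\Big(1-\frac CN\Big)\frac{(M-1)\Phi(\mu)}{N^2}\le R^\star\le\sup_\tv R(\htv^\alpha,\tv)
\le\Big(1+\frac{32}N\Big)\frac{(M-1)\Phi(\mu)}{N^2}.
\]
Let $\omega=0.27846\ldots$ solve $\omega e^{1+\omega}=1$. For $\mu\ge2$, we have $\Phi(\mu)=4\omega^2$ and $\alpha=2\omega$. For $\mu<2$,
\begin{equation}\label{eq:Phi2}
\Phi(\mu)=\mu\Big/\min_{t>\mu}\Big\{\frac{e^t-1}t+\frac1{t-\mu}\Big\}<4\omega^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mm}.\end{IEEEproof}

By \eqref{eq:Phi2}, $\Phi(\mu)\sim\mu/e$ as $\mu\to0$. For large $N$, the risk $R^\star$ is of order $\min\{M,N\}/N^2$, so that $\delta/R^\star=O(\log^2M/M)$. Lemma~\ref{lem:oracle} and Theorem~\ref{thm:free} give
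\[
\sup_\tv B^\star\le R^\star\le\sup_\tv R(\htv^{\mathrm{cGT}},\tv)\le\sup_\tv B^\star+C\delta .
\]
Hence, as $M,N\to\infty$, the peak of $B^\star$ is asymptotic to the minimax risk, and the clipped estimator is also asymptotically minimax.

\section{Examples}\label{sec:ex}
\subsection{Example 1: Uniform distribution}
Let $\theta_m=1/M$ with $M\ge3$.

\subsubsection{Gain at first order}
By \eqref{eq:fim} in Appendix~\ref{app:bias}, with $\vv=\Um\yv$ and $\gamma=NM^2/(M-1)$,
\[
\yv^T\Jm_{m,1}\yv=\gamma\Big(\|\vv\|^2-\frac M{M-1}v_m^2\Big).
\]
Thus $\Jm_{m,1}/\gamma$ is an orthogonal projection, and these projections sum to $\frac{M(M-2)}{M-1}\mathbf I$. Since $\dv_{m,1}$ lies in the range of $\Jm_{m,1}$, every estimator satisfies
\[
B_1-B_0=\frac{M(M-2)}{M-1}\,\big(\BC-B_0\big).
\]

\subsubsection{Gain at higher orders}
Take $N=M-1\to\infty$, so that $K\ge1$, and the Good-Turing estimator $\hat\theta_m=F/(NK)$. Each $g_m$ is a symmetric function of $(q_{m,i})_{i\ne m}$, so $\dv_{m,1}=\mathbf 0$. The biases are equal and sum to $\sum_m\theta_m^2(1-\theta_m)^{N-1}\sim1/(eM)$. Hence $\BC=B_0\sim1/(eM^3)$. On the other hand, \eqref{eq:W} in Appendix~\ref{app:up} gives
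\[
B_N=R\ge\frac{\E(F-Np_0)^2}{MN^2}\sim\frac{2e^{-1}-e^{-2}}{M^2}.
\]
The new bound is exact, and it exceeds the mmCCRB by a factor of at least $(2-e^{-1}-o(1))M$.

\subsubsection{Effect of clipping}
Take $N=\lceil M\log(M/5)\rceil$ and $M\to\infty$. Then $B^\star=0$ and $N/M\sim\ell$. The factorial moments $(M)_j(1-j/M)^N$ of $K$ tend to $5^j$, so $K$ is asymptotically Poisson with mean $5$. Also $\E F\sim5\ell$, so $F/\ell\to5$ in probability by Lemma~\ref{lem:mom}(d) below. For the unclipped estimator, Fatou's lemma gives
\[
\liminf\frac{N^2R}{\ell^2}\ge\sum_{j=1}^3\frac{e^{-5}5^j}{j!}\,\frac{(5-j)^2}j>1.1 .
\]
Without clipping, Good-Turing therefore misses the constant in Theorem~\ref{thm:free}.

\subsection{Example 2: Zipf distribution}
Let $\theta_m=1/(mH_M)$, where $H_M=\sum_{j\le M}1/j$, and let $N=\lceil MH_M\rceil$ with $M$ large. Keeping in \eqref{eq:pairs} the pairs with $M/4\le m\le M/3$ and $l\ge M/2$ gives $B^\star\ge cM/N^2$. By Theorem~\ref{thm:free},
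\[
1\le R(\htv^{\mathrm{cGT}},\tv)/B^\star(\tv)\le1+C\log^2M/M .
\]
Any estimator has risk at least $(1-\eta)B^\star$ outside a fraction $C\log^2M/(\eta M)$ of the labelings.

\section{Conclusion}\label{sec:conc}
We replaced the mmCCRB by the optimal bound for each amount of bias information. For i.i.d. samples we also established a benchmark that requires no bias information, found how closely it can be attained, and determined the minimax mmMSE. When $\ell$ stays bounded, the best uniform gap is determined here only up to constants. Its exact value in that range, and bias-free bounds for dependent samples, remain open.

\appendices
\section{Proof of Theorem \ref{thm:bias} and Corollary \ref{cor:iid}}\label{app:bias}
\subsection{General model}
Differentiate the finite sums $\sum_\xv p(\xv|\A_m;\tv)=1$ and $\sum_\xv\hat\theta_m\,p(\xv|\A_m;\tv)=g_m$. This gives
\[
\E[\bm\phi_{m,k}|\A_m]=\mathbf 0,\qquad \E[\hat\theta_m\bm\phi_{m,k}|\A_m]=\dv_{m,k}.
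\]
Hence $\dv_{m,k}$ lies in the range of $\Jm_{m,k}$. Under the conditional law, \eqref{eq:proj} is the orthogonal projection of $\hat\theta_m$ on the span of $1$ and the entries of $\bm\phi_{m,k}$. Its variance is $\dv_{m,k}^T\Jm_{m,k}^\dagger\dv_{m,k}$. The spans increase with $k$, so \eqref{eq:bv} gives $R\ge B_k\ge\dots\ge B_1$.

Projection preserves the inner products with $1$ and $\bm\phi_{m,k}$. It therefore preserves the derivatives of $g_m$, and of $b_m$, of orders $0,\dots,k$. By \eqref{eq:bv}, the projected estimator has risk $B_k$.

For the last inequality, put $\yv=P_m\Hm^{-1}\dv_{m,1}$. Completing the square gives
\begin{align}
P_m^2\dv_{m,1}^T\Hm^{-1}\dv_{m,1}
&=P_m\big(2\yv^T\dv_{m,1}-\yv^T\Jm_{m,1}\yv\big)-\sum_{l\ne m}P_l\,\yv^T\Jm_{l,1}\yv\notag\\
&\le P_m\dv_{m,1}^T\Jm_{m,1}^\dagger\dv_{m,1}-\sum_{l\ne m}P_l\,\yv^T\Jm_{l,1}\yv .\label{eq:dom}
\end{align}
Summing over $m$ yields $\BC\le B_1$.

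\subsection{The i.i.d. model}
The derivative of $q_{m,i}$ along $\vv=\Um\yv$ is $(v_i+q_{m,i}v_m)/(1-\theta_m)$ for $i\ne m$. Therefore
\begin{equation}\label{eq:fim}
\yv^T\Jm_{m,1}\yv=\frac N{(1-\theta_m)^2}\sum_{i\ne m}\frac{(v_i+q_{m,i}v_m)^2}{q_{m,i}} .
\end{equation}
This vanishes exactly when $\vv$ is a multiple of $\ev_m-\tv$. For $M\ge3$ these $M$ lines are distinct, so $\sum_{l\ne m}P_l\Jm_{l,1}$ is positive definite. Thus $\Hm$ is nonsingular, and the sum subtracted in \eqref{eq:dom} is positive unless $\dv_{m,1}=\mathbf 0$. This proves part~2.

Fix $m$ and write $\qv=\qv_m$. Let $\mathcal H_j$ be the space of functions $\sum_{n_1<\dots<n_j}h(x_{n_1},\dots,x_{n_j})$, where $h$ is symmetric and has zero $\qv$-mean in each argument. By the Hoeffding decomposition \cite[Sec.~11.4]{vdV}, the symmetric functions of $N$ i.i.d. samples form the orthogonal sum $\mathcal H_0\oplus\dots\oplus\mathcal H_N$.

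The conditional likelihood ratio of $\qv'$ to $\qv$ is $\prod_n(1+\xi(x_n))$, where $\xi(i)=q_i'/q_i-1$ has zero $\qv$-mean. Its derivatives of order $j$ with respect to $\xi$ at zero span $\mathcal H_j$. By the chain rule, the entries of $\bm\phi_{m,k}$ lie in $\mathcal H_1\oplus\dots\oplus\mathcal H_k$. They span this space, since along the directions of the $\partial_{m,i}$ the pmf $\qv'$ moves linearly along the vectors $\ev_i-\qv$, which span all its perturbations.

For $k=N$, the projection \eqref{eq:proj} is thus the projection on the symmetric functions, that is, the average over orderings. This average does not depend on $\tv$ and preserves each $g_m$. Since $\Omega$ is convex, part~3 follows.

Let $h_j$ be the kernel of the component of $\hat\theta_m$ in $\mathcal H_j$. For $j\ge1$ this component has variance $\binom Nj\E h_j^2$. Moreover,
\[
\E_{\qv'}\hat\theta_m=\sum_{j=0}^N\binom Nj\sum_{i_1,\dots,i_j}h_j(i_1,\dots,i_j)\prod_{s=1}^j(q'_{i_s}-q_{i_s}).
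\]
Since $h_j$ is centered in each argument, $\partial_{m,i_1}\cdots\partial_{m,i_j}g_m=(N)_j\,h_j(i_1,\dots,i_j)$. Both $\theta_m$ and $P_m=(1-\theta_m)^N$ are constant along these directions, so the same derivative of $b_m$ is $P_m$ times this value. Now $\binom Nj/(N)_j^2=1/(j!\,(N)_j)$ gives \eqref{eq:closed}.

\section{Proof of Lemma \ref{lem:oracle}}\label{app:lem}
For $K\ge1$, let $\av=(\hat\theta_m-\hat p_0/K)_{m\in G}$ and $\vv=(\theta_m-p_0/K)_{m\in G}$. Both vectors have zero sum, and $\|\vv\|^2=V$. Hence
\begin{equation}\label{eq:split}
\sum_{m\in G}(\hat\theta_m-\theta_m)^2=\|\av-\vv\|^2+(\hat p_0-p_0)^2/K .
\end{equation}
A natural estimator has $\av=\mathbf 0$, which proves the first identity.

Now relabel $\tv$ uniformly at random, and condition on $\xv$ and on the probabilities of the seen symbols. This fixes $\av$, $p_0$, and $V$. The likelihood does not depend on how the remaining probabilities are arranged on $G$, so their arrangement is uniform. For $K\ge2$, the vector $\vv$ therefore has conditional moments
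\begin{equation}\label{eq:exch}
\E\vv=\mathbf 0,\qquad \E\,\vv\vv^T=\frac V{K-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}K\Big).
\end{equation}
For $K\le1$ we have $V=0$. Averaging \eqref{eq:split} proves \eqref{eq:avg}.

Finally, $V=K^{-1}\sum_{m<l;\ m,l\in G}(\theta_m-\theta_l)^2$. Given $\A_m\cap\A_l$, any other symbol $j$ is unseen with probability $(1-\theta_j/(1-\theta_m-\theta_l))^N\le P_j$. By Jensen's inequality, $\E[1/K\,|\,\A_m\cap\A_l]\ge1/(2+\sum_jP_j)$. This proves \eqref{eq:pairs}.

\section{Proof of Theorem \ref{thm:free}: Upper Bounds}\label{app:up}
Write $\lambda_m=N\theta_m$, $\Lambda=\log M$, $\kappa=\E K$, $\bar\kappa=\max\{\kappa,1\}$, $\varphi=\E F$, and
\[
W=F-Np_0,\qquad Y=\sum_{m\in G}\lambda_m^2,\qquad T=\sum_{m\in G}(\lambda_m-\Lambda)_+^2 .
\]
The indicators of the events $\A_m$ are negatively associated, and Chernoff bounds apply to their sums \cite{DR}. In particular, the variance of any such sum is at most its mean, and
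\begin{equation}\label{eq:chern}
\Pr(K<(1-\epsilon)\kappa)\le e^{-\epsilon^2\kappa/2},\qquad 0<\epsilon<1.
\end{equation}

\subsection{Moment estimates}
\begin{lemma}\label{lem:mom}
For every $\tv\in\Omega$:
\begin{enumerate}
\item[(a)] $\Lambda\le\ell+\log\bar\kappa$, $\ \bar\kappa\ell\ge1/2$, and $\E T\le\ell$.
\item[(b)] Both $\E Y$ and $\E W^2$ are at most $\bar\kappa(\ell^2+C\ell)$.
\item[(c)] $\E W^2\le(\Lambda+1)\varphi+\Lambda+C$.
\item[(d)] $\Var F\le5\varphi+4$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By convexity,
\begin{equation}\label{eq:kappa}
\kappa\ge M(1-1/M)^N\ge Me^{-N/(M-1)},
\end{equation}
which gives the first claim. The second is clear if $\ell\ge1/2$. Otherwise $\ell=N/(M-1)$, and \eqref{eq:kappa} gives $\kappa\ge M/2$, so it holds again. For the third, use $P_m\le e^{-\lambda_m}$ together with
\[
(\lambda-\Lambda)_+^2e^{-\lambda}\le\min\Big\{\frac4{e^2M},\frac\lambda{eM}\Big\}.
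\]
Summing gives $\E T\le\min\{4/e^2,N/(eM)\}\le\ell$.

(b) The function $\psi(y)=y(\log^2y-2\log y)$ is concave on $[0,1]$, since $\psi''(y)=2(\log y)/y$. Also $\lambda_m\le-\log P_m$. With $L=\log(M/\kappa)$, Jensen's inequality gives
\[
\sum_mP_m(\lambda_m^2+2\lambda_m)\le\sum_m\psi(P_m)\le\kappa(L^2+2L).
\]
If $\kappa\ge1$, then $0\le L\le\ell$ by (a). If $\kappa<1$, then $\ell=\Lambda<L$ and $\kappa=e^{\ell-L}$. As $e^{-y}(y^2+2y+2)$ is decreasing, the right side is then at most $\ell^2+2\ell+2$.

At most one $\theta_m$ exceeds $1/2$, so $\varphi=\sum_m\lambda_m(1-\theta_m)^{N-1}\le2\sum_mP_m\lambda_m+1$. Altogether,
\begin{equation}\label{eq:Yphi}
\E Y+\varphi\le\bar\kappa(\ell^2+2\ell)+3.
\end{equation}
Next, expand the square of $W=\sum_m(1_{\{N_m=1\}}-\lambda_m1_{\{N_m=0\}})$, as in \cite{RTS}. With $\sigma_{ml}=\theta_m+\theta_l$,
\begin{equation}\label{eq:W}
\E W^2=\varphi+\E Y+\sum_{m\ne l}\lambda_m\lambda_l(1-\sigma_{ml})^{N-2}\Big(\sigma_{ml}^2-\frac1N\Big).
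\end{equation}
Only terms with $\sigma_{ml}>N^{-1/2}$ can be positive. The last sum is therefore at most $N^2e^{-(N-2)/\sqrt N}\le C$. Combining this with \eqref{eq:Yphi} and absorbing constants by $1\le2\bar\kappa\ell$ proves (b).

(c) We have
\[
\E Y\le\Lambda\sum_mP_m\lambda_m+\sum_me^{-\lambda_m}\lambda_m(\lambda_m-\Lambda)_+
\le\Lambda\varphi+\sup_{s\ge0}(\Lambda+s)se^{-s}\le\Lambda\varphi+\Lambda+1 .
\]
Substitute this in \eqref{eq:W}.

(d) Since $1-\sigma_{ml}\le(1-\theta_m)(1-\theta_l)$,
\[
\E F(F-1)\le\Big(\sum_m\lambda_m(1-\theta_m)^{N-2}\Big)^2
=\Big(\varphi+\sum_m\lambda_m\theta_m(1-\theta_m)^{N-2}\Big)^2\le(\varphi+2)^2 .
\]
The last step uses $\theta(1-\theta)^{N-2}\le1/(N-1)$. Adding $\varphi-\varphi^2$ proves (d).
\end{IEEEproof}

By (a), $\Lambda^2\le2\ell^2+2\log^2\bar\kappa\le(2+4\bar\kappa\log^2\bar\kappa)(\ell+\ell^2)$. In view of \eqref{eq:chern}, for each $\epsilon\in(0,1/2]$ there is thus a number $\kappa_\epsilon\ge1$, depending only on $\epsilon$, such that
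\begin{equation}\label{eq:tail}
\kappa\Lambda^2\Pr(K<(1-\epsilon)\kappa)\le\epsilon(\ell+\ell^2)\qquad\text{whenever }\kappa\ge\kappa_\epsilon .
\end{equation}

\subsection{Proof of \eqref{eq:short}}
Let $K\ge2$, and let $\mathbf u$ be a unit vector with zero sum, chosen as a function of $\xv$, of which $\av$ is a multiple. By \eqref{eq:split}, the loss is at least $\|\av-\vv\|^2\ge V-(\mathbf u^T\vv)^2$. For $K\le1$ it is at least $V=0$. By \eqref{eq:exch}, the left side of \eqref{eq:short} is therefore at most
\[
\E\Big[\frac V{K-1};\,K\ge2\Big]\le\frac2{N^2}\,\E\frac YK .
\]
If $\kappa<\kappa_{1/2}$, then $\E[Y/K]\le\E Y\le C(\ell+\ell^2)$. Otherwise, use $Y/K\le2\Lambda^2+2T$ on the event $K<\kappa/2$. Lemma~\ref{lem:mom} and \eqref{eq:tail} give
\[
\E\frac YK\le\frac{2\E Y}\kappa+2\Lambda^2\Pr(K<\kappa/2)+2\E T\le C(\ell+\ell^2).
\]

\subsection{Risk of the clipped estimator}
Put $\bar\lambda=Np_0/K$ and
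\[
\rho=K\big(\min\{F/K,\Lambda\}-\min\{\bar\lambda,\Lambda\}\big)^2 .
\]
By convexity, $K(\bar\lambda-\Lambda)_+^2\le T$. Lemma~\ref{lem:oracle}, Lemma~\ref{lem:mom}(a), and the triangle inequality give
\begin{equation}\label{eq:tri}
N^2\big(R(\htv^{\mathrm{cGT}},\tv)-B^\star(\tv)\big)\le\big(\sqrt{\E\rho}+\sqrt\ell\big)^2 .
\end{equation}
We use three pointwise bounds:
\begin{equation}\label{eq:three}
\rho\le K\Lambda^2,\qquad \rho\le W^2/K,\qquad \rho\le\Lambda W^2/F\quad(F>0).
\end{equation}
The first is immediate, and the second holds because clipping is a contraction. The third follows from the second if $F\le K\Lambda$. If $F>K\Lambda$, then $\rho=0$ unless $Np_0<K\Lambda$. In that case $\rho=\Lambda(K\Lambda-Np_0)^2/(K\Lambda)$, and the bound holds because $(y-Np_0)^2/y$ increases for $y>Np_0$.

If $\kappa\ge\kappa_\epsilon$, split according to whether $K\ge(1-\epsilon)\kappa$. The first two bounds in \eqref{eq:three}, Lemma~\ref{lem:mom}(b), and \eqref{eq:tail} give
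\begin{equation}\label{eq:big}
\E\rho\le\frac{\ell^2+C\ell}{1-\epsilon}+\epsilon(\ell+\ell^2).
\end{equation}
If $\kappa<\kappa_\epsilon$, then $\E\rho\le\E W^2\le\kappa_\epsilon(\ell^2+C\ell)$. Taking $\epsilon=1/2$ and using \eqref{eq:tri} proves $\Gamma(\htv^{\mathrm{cGT}})\le C\delta$.

For part~3 we have $\ell\to\infty$, and we refine the case $\kappa<\kappa_\epsilon$. Here $\ell\le\Lambda\le\ell+\log\kappa_\epsilon$. If $\varphi\le\Lambda$, Lemma~\ref{lem:mom}(c) gives $\E\rho\le\E W^2\le\Lambda^2+2\Lambda+C$. If $\varphi>\Lambda$, use the third bound in \eqref{eq:three} when $F\ge(1-\epsilon)\varphi$, and the first bound otherwise. Lemma~\ref{lem:mom}(c),(d) and the Cauchy-Schwarz and Chebyshev inequalities give
\[
\E\rho\le\frac{\Lambda\,\E W^2}{(1-\epsilon)\varphi}
+\Lambda^2\sqrt{(\kappa_\epsilon^2+\kappa_\epsilon)\frac{5\varphi+4}{\epsilon^2\varphi^2}}
\le\frac{\Lambda^2+2\Lambda+C}{1-\epsilon}+O_\epsilon(\Lambda^{3/2}).
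\]
Together with \eqref{eq:big}, this shows that $\limsup\,\sup_\tv\E\rho/\ell^2\le(1-\epsilon)^{-1}+\epsilon$. Since $\epsilon$ is arbitrary, \eqref{eq:tri} yields $\Gamma(\htv^{\mathrm{cGT}})\le(1+o(1))\ell^2/N^2$.

\section{Proof of Theorem \ref{thm:free}: Lower Bounds}\label{app:low}
Fix an estimator and write $\Gamma=\Gamma(\htv)$. By \eqref{eq:avg}, under every permutation-invariant prior on $\tv$,
\begin{equation}\label{eq:red}
\E\big[(\hat p_0-p_0)^2/K\big]\le\Gamma .
\end{equation}

\subsection{The sharp constant}
We hide an unknown number of zero-probability symbols among the unseen ones. Fix $\epsilon\in(0,1/2)$, let $\ell\to\infty$, and put
\[
n=M-1,\qquad\lambda=(1-\epsilon)\ell,\qquad s=\lambda/N,\qquad\nu=ne^{-\lambda},\qquad Z=\lceil\nu^{2/3}\rceil .
\]
Then $ns\le1-\epsilon$ and $\nu\ge nM^{\epsilon-1}\to\infty$. Eventually $\nu\le n\le N$. All $o(\cdot)$ terms below are uniform in the estimator and in $z\in\{0,\dots,Z\}$.

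For each $z$, put $u=n-z$ and draw $\tv$ as follows. A uniformly chosen symbol $j$ gets probability $r=1-us\ge\epsilon$. A uniformly chosen set of $u$ other symbols get probability $s$ each. The remaining $z$ symbols get zero. Let $Q_z$ be the law of $(j,\xv)$, and let $D$ be the number of distinct seen symbols other than $j$. Then
\[
Q_z(j,\xv)=\frac1M\frac{(u)_D}{(n)_D}\,s^{N-N_j}r^{N_j},\qquad
\frac{dQ_{z+1}}{dQ_z}=\frac{u-D}u\Big(1+\frac sr\Big)^{N_j}.
\]
Under $Q_{z+1}$, symbol $j$ has probability $r+s$, and $u-D-1$ counts the unseen symbols among the $u-1$ symbols of probability $s$. The multinomial generating function gives, for the chi-square divergence $\chi_z^2$ of $Q_{z+1}$ from $Q_z$,
\[
1+\chi_z^2=\E_{z+1}\frac{dQ_{z+1}}{dQ_z}
=\frac1u\Big(1+s+\frac{s^2}r\Big)^N+\frac{u-1}u\Big(1+\frac{s^2}r\Big)^N
\le e^{Ns^2/\epsilon}\Big(1+\frac{e^\lambda}u\Big).
\]
Now $Ns^2\le\lambda/n=\lambda e^{-\lambda}/\nu=o(1/\nu)$ and $e^\lambda/u=(1+o(1))/\nu$. Hence $\chi_z^2\le(1+o(1))/\nu$.

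Let $\hat z$ be the point of $[0,Z]$ nearest to $K-\hat p_0/s$. We claim that
\begin{equation}\label{eq:zlow}
\max_z\E_z(\hat z-z)^2\ge(1-o(1))\nu .
\end{equation}
The argument is a discrete form of that of Hodges and Lehmann \cite{HL}. We may assume that the maximum is at most $\nu$. Then $\E_Z\hat z-\E_0\hat z\ge Z-2\sqrt\nu$, so some $z<Z$ has $\E_{z+1}\hat z-\E_z\hat z\ge1-2\sqrt\nu/Z=1-o(1)$. The Chapman-Robbins inequality \cite{CR}, $(\E_{z+1}\hat z-\E_z\hat z)^2\le\chi_z^2\,\Var_z\hat z$, now proves \eqref{eq:zlow}.

The number of unseen symbols among the $u$ symbols of probability $s$ has mean and variance at most $\nu$. Thus the event $\{N_j>0,\ K\le(1+\epsilon)\nu+Z\}$ fails with probability at most $e^{-\epsilon N}+1/(\epsilon^2\nu)$. On this event $p_0=s(K-z)$, so $s^2(\hat z-z)^2\le(\hat p_0-p_0)^2$. By \eqref{eq:red},
\[
\E_z(\hat z-z)^2\le\frac{(1+\epsilon)\nu+Z}{s^2}\,\Gamma+Z^2\Big(e^{-\epsilon N}+\frac1{\epsilon^2\nu}\Big).
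\]
The last term is $o(\nu)$. Comparing with \eqref{eq:zlow} gives
\[
\Gamma\ge(1-o(1))\frac{(1-\epsilon)^2}{1+\epsilon}\,\frac{\ell^2}{N^2}.
\]
Letting $\epsilon\to0$ completes part~3.

\subsection{Bounded $\ell$}
By part~3, there is an absolute constant $\ell_0$ such that $\Gamma\ge\delta/2$ whenever $\ell\ge\ell_0$. Two cases remain.

Suppose that $N/(M-1)<\ell_0$. Use the Dirichlet prior with all parameters equal to $N/M$. For $K\ge1$, the posterior law of $p_0$ is a beta law with mean $K/(2M)\le1/2$ and parameter sum $2N$. Its variance is at least $K/(4M(2N+1))$. For every $\tv$, \eqref{eq:kappa} gives $\Pr(K\ge1)\ge\kappa/M\ge e^{-\ell_0}$. By \eqref{eq:red},
\[
\Gamma\ge\frac{e^{-\ell_0}}{4M(2N+1)}\ge c\,\delta,
\]
because $\delta\le(1+\ell_0)/(N(M-1))$.

Suppose that $\log M<\ell_0$. Give probability $s$ to a uniformly chosen symbol $j$ and $(1-s)/(M-1)$ to each other symbol. Compare $s=0$ with $s=1/(2N)$. In both cases $j$ is unseen with probability at least $1/2$, and the conditional law of $(j,\xv)$ on this event is the same. On this event the two values of $p_0$ differ by $(M-K)/(2N(M-1))\ge1/(2NM)$. Adding the two instances of \eqref{eq:red} gives $2\Gamma\ge(2NM)^{-2}/(4M)$. Since $M<e^{\ell_0}$, we again obtain $\Gamma\ge c\,\delta$.

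\section{Proof of Theorem \ref{thm:minimax}}\label{app:mm}
\subsection{The scalar problem}
Put $n=M-1$, so that $N=n\mu$. The maximum in \eqref{eq:Phi} is attained, because $f\le\min\{wt^2e^{-t},(1-w)t^2\}$. The choice $t=1$, $w=\min\{\mu,1\}/2$ gives
\begin{equation}\label{eq:Philow}
n\Phi(\mu)\ge\min\{n,N\}/8 .
\end{equation}

The stationarity equations of $f$ are equivalent to $w=1/(1+e^{-t/2})$ and $wt=2$. Their only solution has $t=2+2\omega$, and there $f=4\omega^2$ and $\alpha=2\omega$. This point is the unique unconstrained maximizer, and it is feasible exactly when $\mu\ge2$. For $\mu<2$ the constraint is therefore active, and substituting $w=\mu/t$ gives \eqref{eq:Phi2}.

Fix a maximizer $(w,t)$. We have $f(w,t)=\min_a\{(1-w)a^2+w(t-a)^2e^{-t}\}$, and the minimum is at $a=\alpha$. Clearly $0<\alpha\le wt\le\mu$. Thus $K\alpha/N\le\alpha/\mu\le1$, and $\htv^\alpha$ is proper.

Let $h(y)=(y-\alpha)^2e^{-y}$. The Lagrange conditions give a multiplier $\beta\ge0$ with
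\[
h(t)-\alpha^2=\beta t,\qquad h'(t)=\beta,\qquad\beta(\mu-wt)=0 .
\]
Hence $\Phi(\mu)=(1-w)\alpha^2+wh(t)=\alpha^2+\beta\mu$. Since $\Phi\le4/e^2$, we have $\alpha<1$. The function $h$ is strictly decreasing beyond $\alpha+2$, so $t\le\alpha+2<3$. We claim that
\begin{equation}\label{eq:line}
h(y)\le\alpha^2+\beta y\qquad\text{for all }y\ge0 .
\end{equation}
The line on the right is tangent to $h$ at $t$ and meets $h$ at $0$. Let $y_1=\alpha+2-\sqrt2$. Since $h''(y)=e^{-y}((y-\alpha)^2-4(y-\alpha)+2)$, the function $h$ is strictly convex on $[0,y_1]$ and concave on $[y_1,\alpha+2]$. A tangent at a point of $(0,y_1]$ cannot meet $h$ at $0$, so $t>y_1$. Concavity then gives \eqref{eq:line} on $[y_1,\alpha+2]$. Convexity extends it to $[0,y_1]$, and monotonicity extends it to $y>\alpha+2$.

\subsection{Upper bound}
Let $\lambda_m=N\theta_m$, and let $\lambda_{\max}\ge N/M$ be the largest of these numbers. Apply \eqref{eq:line} to the other $n$ coordinates:
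\[
N^2R(\htv^\alpha,\tv)\le\sum_mh(\lambda_m)\le n\alpha^2+\beta N+h(\lambda_{\max})=n\Phi(\mu)+h(\lambda_{\max}).
\]
Since $|y-\alpha|\le\max\{y,1\}$, we have $h(y)\le\min\{1,2/y\}$. By \eqref{eq:Philow},
\[
h(\lambda_{\max})\le4\min\{n,N\}/N\le32\,n\Phi(\mu)/N .
\]

\subsection{Lower bound}
By enlarging $C$, we may assume that $N$ exceeds any absolute constant. Put $s=t/N$. Since $t<3$, we have $P:=(1-s)^N=e^{-t}(1+O(1/N))$.

Suppose first that $n\ge N/6$. From $\Phi\le\min\{w,9(1-w)\}$ and \eqref{eq:Philow}, both $nw$ and $n(1-w)$ are at least $cN$. Let $L=\lfloor nw\rfloor$. Let $\tv$ have $L$ entries equal to $s$, another $n-L$ equal to zero, and a last entry $1-Ls$, which is nonnegative because $wt\le\mu$. By \eqref{eq:avg} and \eqref{eq:pairs},
\[
R^\star\ge B^\star(\tv)\ge\frac{s^2L(n-L)P}{n-L+LP+3}\ge\Big(1-\frac CN\Big)\frac{n\,f(w,t)}{N^2}.
\]

Suppose now that $n<N/6$. Draw $\theta_1,\dots,\theta_n$ independently, each equal to $s$ with probability $w$ and to zero otherwise. The remaining mass $\theta_M$ is at least $1/2$. Fix $m\le n$ and condition on the other $n-1$ draws. Let $\E_0$ denote expectation when $\theta_m=0$, and let $r$ be the value of $\theta_M$ in that case.

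On $\A_m$, the likelihood ratio of $\theta_m=s$ to $\theta_m=0$ is $X=(1-s/r)^{N_M}$. The average contribution of symbol $m$ to the risk is
\[
\E_0\big[(1-w)\hat\theta_m^2+wX(\hat\theta_m-s)^2\big]
\ge\E_0\frac{s^2w(1-w)X}{1-w+wX}
\ge\frac{s^2w(1-w)(\E_0X)^2}{(1-w)\E_0X+w\E_0X^2}.
\]
The first step minimizes over $\hat\theta_m$ pointwise, and the second is the Cauchy-Schwarz inequality. Here $\E_0X=P$ and $\E_0X^2=(1-2s+s^2/r)^N=e^{-2t}(1+O(1/N))$. The contribution is therefore at least $(1-C/N)f(w,t)/N^2$. Summing over $m\le n$ completes the proof.

\end{document}
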